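# The Approximation Threshold of Interval Stabbing with Narrow Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

The interval stabbing problem asks for the fewest rows and columns of a grid that together meet all of a given set of horizontal intervals. The algorithm *STAB* of Kovaleva and Spieksma approximates it within $e/(e-1)$. We study how far this ratio can be improved, for unit weights and demands, when each interval meets at most $K$ columns.

For every $K$, *STAB* attains the integrality gap $\rho_K$ of the natural LP-relaxation. By the recent Unique Games theorem, any smaller constant ratio is NP-hard to achieve. We prove that $\rho_2=42/31$. For every $\varepsilon>0$ and all large $K$, we construct instances showing that $e/(e-1)-\rho_K\le K^{-1}(\ln K)^{-1+\varepsilon}$. Conversely, this difference is $\Omega(K^{-1.676})$, and it is $K^{-1-o(1)}$ if the arithmetic Kakeya conjecture holds.

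# 1 Introduction.

An instance of the *interval stabbing problem* (ISP) consists of a grid and a set of intervals. Each interval lies on one row and meets a nonempty set of consecutive columns; the number of these columns is its *width*. We must select as few rows and columns as possible so that each interval is met by a selected line. All weights and demands in this paper are unit.

For a nonempty set $W$ of positive integers, ISP($W$) is the restriction to instances whose widths all belong to $W$. We denote the integrality gap of its natural LP-relaxation by $\rho(W)$, and write $\rho_K=\rho(\{1,\dots,K\})$.

**Motivation.** Kovaleva and Spieksma [11] prove that their algorithm *STAB* has ratio $e/(e-1)\approx1.582$, and they give instances whose integrality gap tends to this number. Those instances are very wide: the one with $m$ rows contains an interval of width $m!$. In contrast, the earlier special cases that they discuss have bounded width. This raises the question of how much can be gained from narrow intervals. For large widths, the question leads to a problem on arithmetic progressions that comes from the study of Kakeya sets.

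**Literature.** Hassin and Megiddo [7] consider segments of equal length. In the terms of [11], they obtain the ratio $2-1/K$ for ISP($\{K\}$). The problem ISP($\{1,2\}$) is APX-hard [10]. The refined ratios in [11] depend on the number of intervals per row, which we leave unrestricted.

Elbassioni and Ray [4] reanalyse *STAB* by means of a random threshold. For stabbing unit squares, they also average the size of an optimal hitting set over that threshold. We use both ideas.

The closest work is that of Elbassioni, Gajjala and Ray [3], who show that it is NP-hard to improve on $e/(e-1)$ when widths are unrestricted. They combine the instances of [11] with the framework of Kumar et al. [12] and with the Unique Games theorem, conjectured by Khot [9] and proved in the preprint [13]. Our NP-hardness statements also rely on [13]; our other results do not. We know of no earlier determination of the gap or the threshold for a width bound $K\ge2$.

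**Our results.** We first show that *STAB* attains the ratio $\rho(W)$ for every $W$, and that no smaller constant is achievable in polynomial time unless P = NP (Section 2). This step adapts known methods. Our main results concern the value of $\rho(W)$:

- For width at most two, the threshold is exactly $\rho_2=42/31\approx1.355$ (Section 3).

- There is a constant $c>0$ such that, for every $\varepsilon>0$ and all sufficiently large $K$,
$$\frac{c}{K^{1.676}}\ \le\ \frac{e}{e-1}-\rho_K\ \le\ \frac{1}{K(\ln K)^{1-\varepsilon}}.$$
If the arithmetic Kakeya conjecture holds, then $1.676$ can be replaced by any number greater than $1$. So improving our construction by a power of $K$ would refute that conjecture (Section 4).

- When all widths equal $K\ge 2$, the threshold is at most $1/(1-(1-1/K)^K)$ and is always below $1.546$. For $K=2$ it equals $4/3$. This improves the ratios of [7] and [11] for every $K\ge2$ (Section 5).

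# 2 Preliminaries.

We write $[a:b]$ for the set of integers from $a$ to $b$. For a vector $y$ indexed by the columns, the *mass* $y(I)$ of an interval $I$ is the sum of $y_c$ over the columns meeting $I$. Let $r(I)$ be the row of $I$. The LP-relaxation of ISP is

$$\text{minimize }\sum_c y_c+\sum_r z_r\quad\text{subject to}\quad z_{r(I)}+y(I)\ge1\ \ \forall I,\qquad y,z\ge0. \tag{1}$$

Algorithm *STAB* solves (1) and sorts the rows by nonincreasing $z$-value. For each initial part of this order, it selects those rows and completes the solution with a minimum number of columns. It returns the best solution found.

A *profile* is a vector $y\in\mathbb R_{\ge0}^t$, of any length $t$, with total mass $Y=\sum_c y_c>0$. Its *cut points* are the numbers $Y_c=y_1+\dots+y_c$ for $c\in[0:t]$. A *run* is a set of consecutive columns whose cardinality belongs to $W$. A *packing* is a set of pairwise disjoint runs.

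For $0<s\le1$, let $\psi(s)$ be the largest size of a packing whose runs all have mass at least $s$. This is a nonincreasing, left-continuous step function, and $\psi(s)\le Y/s$. Define $a(W)$ as the least $a\ge0$ such that

$$\int_a^1\psi(s)\,ds\le Y\quad\text{for every profile.} \tag{2}$$

The bound $\psi(s)\le Y/s$ gives $a(W)\le1/e$. On the other hand, a single profile with $\int_a^1\psi\ge Y$ shows that $a(W)\ge a$, because $\psi$ is then positive on $(0,a]$.

**Lemma 2.1.** *On ISP($W$), STAB returns a solution of value at most $1/(1-a(W))$ times the optimum of (1).*

**Proof.** Let $(y,z)$ be the LP solution, put $a=a(W)$, and draw $s$ uniformly from $(a,1]$. Select the rows with $z_r>1-s$. This is one of the selections that *STAB* tries. Row $r$ is selected with probability at most $z_r/(1-a)$.

Every remaining interval has mass at least $s$. For intervals on a line, the minimum size of a hitting set equals the maximum number of disjoint intervals. Hence $\psi(s)$ columns complete the solution. By (2), which is trivial for $y=0$, their expected number is at most $Y/(1-a)$. $\square$

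Call an instance *triangular* if it has $N$ rows and row $j$ carries exactly $j$ pairwise disjoint intervals. The instances in [11, Theorem 4.4] have this form. The optimum of a triangular instance is $N$: if $j$ is the last unselected row, then at least $N-j$ rows and $j$ columns are selected.

**Lemma 2.2.** *If $0<a<a(W)$, then some triangular instance of ISP($W$) with $N$ rows has a fractional solution of value less than $(1-a)N$.*

**Proof.** Take a profile with $\int_a^1\psi>Y$ and let $N=\psi(a)$. For $j\in[1:N]$, let $s_j$ be the largest $s\le1$ with $\psi(s)\ge j$. Then $\int_a^1\psi=\sum_j(s_j-a)$.

On row $j$ place $j$ disjoint runs of mass at least $s_j$, and set $z_j=1-s_j$. The pair $(y,z)$ is feasible, and its value is
$$Y+\sum_j(1-s_j)<\sum_j(s_j-a)+\sum_j(1-s_j)=(1-a)N. \qquad\square$$

The next lemma is proved in the appendix.

**Lemma 2.3.** *Suppose that a triangular instance of ISP($W$) with $N$ rows has LP-value $\Lambda<N$. Then it is NP-hard to approximate ISP($W$) within any constant factor smaller than $N/\Lambda$.*

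Together, the three lemmas give the following.

**Corollary 2.4.** *We have $\rho(W)=1/(1-a(W))$. Algorithm STAB is a $\rho(W)$-approximation algorithm for ISP($W$), and achieving any constant ratio in $[1,\rho(W))$ is NP-hard.*

# 3 Width at most two.

In this section $W=\{1,2\}$. Subsection 3.1 shows that $\rho_2\le42/31$, and Subsection 3.2 gives matching instances.

## 3.1 An approximation result.

**Theorem 3.1.** *We have $a(\{1,2\})\le11/42$. Hence STAB has ratio at most $42/31$ on ISP($\{1,2\}$).*

**Proof.** Put $a=11/42$ and $b=2a=11/21$, and consider a profile $y$. We may assume that all $y_c\le1$, since truncating at $1$ does not change $\psi$. Set $y_c=0$ outside $[1:t]$.

For $s\in[a,1]$, let $G_s$ be the graph on the columns in which $\{c,c+1\}$ is an edge when
$$\max(y_c,y_{c+1})<s\le y_c+y_{c+1}.$$
A run of mass at least $s$ either contains a column with $y_c\ge s$ or is an edge of $G_s$. Therefore
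$$\psi(s)\le|\{c:y_c\ge s\}|+\nu(s),$$
where $\nu(s)$ is the matching number of $G_s$. The first term integrates to $Y-\sum_c\min(y_c,a)$ over $[a,1]$.

Let $\ell_c$ be the measure of the set of $s\in[a,1]$ for which $c$ is not isolated in $G_s$. Let $o_c$ be the measure of the set of $s\in[a,1]$ for which $\{c-1,c,c+1\}$ is a component of $G_s$. A matching misses a vertex of every such component, so $2\int_a^1\nu\le\sum_c(\ell_c-o_c)$. To obtain (2), it thus suffices to prove

$$\sum_c(\ell_c-o_c)\le\sum_c\min(2y_c,b). \tag{3}$$

Suppose that column $c$ has mass $x$ and that its neighbours have masses $x'\le x''$. Each edge at $c$ is present on a range of $s$ of length at most $x$. Both ranges lie in $(\max(x,x'),\,x+x'']$. Hence

$$\ell_c\le2x,\qquad \ell_c\le x'',\qquad \ell_c\le1-\max(x,x'). \tag{4}$$

Call $c$ *overloaded* if $\ell_c>b$. Every other column satisfies $\ell_c\le\min(2y_c,b)$.

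If $c$ is overloaded, then (4) gives $2x>b$, $x''>b$ and $x,x'<1-b<b$. So $c$ has exactly one neighbour of mass greater than $b$, which we call its *host*. A host is not overloaded. Group each host with its overloaded neighbours. The groups are disjoint, and each member contributes $b$ to the right-hand side of (3). It remains to verify (3) within each group.

Let $c$ be a host of mass $p$. By (4), $\ell_c\le1-p$, and $\ell_h\le p$ for each overloaded neighbour $h$. Thus the host and any one such neighbour contribute at most $1$ to the left-hand side of (3). Since $1<2b$, this settles groups of size two. Since $3b=1+4/7$, the following claim settles groups of size three.

*Claim.* If both neighbours of the host $c$ are overloaded, then one of them, $h$, satisfies $\ell_h-o_c\le4/7$.

Let $x=\min(y_{c-1},y_{c+1})$. If $p\le4/7$ or $x\le2/7$, the claim follows from (4). So we may assume that
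$$\tau:=\min(1,x+p)>6/7.$$
Let $\sigma$ be the larger of the masses of the pairs $\{c-2,c-1\}$ and $\{c+1,c+2\}$. The set $\{c-1,c,c+1\}$ is a component of $G_s$ whenever $\max(p,\sigma)<s\le\tau$.

If $\sigma\le p$, then $o_c\ge\tau-p$. Let $h$ be a neighbour of mass $x$. Its edge to $c$ is present on a range of length $\tau-p$, and its other edge on a range of length at most $x$. Hence $\ell_h-o_c\le x<1-b<4/7$.

If $\sigma>p$, then $o_c\ge\max(0,\tau-\sigma)\ge(\tau-\sigma)/2$. Let $h$ be the neighbour in a pair of mass $\sigma$. The last inequality in (4) gives $\ell_h\le1-\sigma/2$. Hence $\ell_h-o_c\le1-\tau/2<4/7$.

This proves the claim and the theorem. $\square$

## 3.2 Tightness.

**Theorem 3.2.** *The integrality gap of ISP($\{1,2\}$) equals $42/31$, and achieving any smaller constant ratio is NP-hard.*

**Proof.** Let $y$ consist of $n$ consecutive copies of
$$\tfrac17\,(2,4,3,3,4,2),$$
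so that $Y=18n/7$. The table gives five packings. Runs are described by their entries multiplied by $7$. A run $(2,2)$ joins two consecutive copies.

| $s$ | runs used | number of runs |
|---|---|---|
| $2/7$ | all single columns | $6n$ |
| $3/7$ | $(3)$, $(4)$, $(2,2)$ | $5n-1$ |
| $4/7$ | $(4)$, $(3,3)$, $(2,2)$ | $4n-1$ |
| $6/7$ | $(2,4)$, $(3,3)$, $(4,2)$ | $3n$ |
| $1$ | $(4,3)$, $(3,4)$ | $2n$ |

For $a\le2/7$ we obtain
$$\int_a^1\psi\ \ge\ 6n\Big(\frac27-a\Big)+\frac{(5n-1)+(4n-1)+2\cdot3n+2n}{7}\ =\ n\Big(\frac{29}7-6a\Big)-\frac27 .$$
If $a<11/42$, this exceeds $Y$ for large $n$. Hence $a(\{1,2\})\ge11/42$. Theorem 3.1 and Corollary 2.4 complete the proof. $\square$

# 4 Width at most $K$.

In this section $W=[1:K]$, and we write $a_K=a(W)$. By Corollary 2.4, the quantities $e/(e-1)-\rho_K$ and $1/e-a_K$ agree up to bounded factors.

For $a_K$ to be close to $1/e$, some profile must satisfy $\psi(s)\approx Y/s$ for most $s\in[1/e,1]$. Its cut points must then contain approximate arithmetic progressions with many different steps, although only $K$ cut points are available per step. Subsection 4.1 limits how well this can be done, and Subsection 4.2 gives a construction.

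## 4.1 An approximation result.

Call $\beta>1$ *admissible* if there are constants $k$ and $C$ such that, for every finite $E\subset\mathbb Z$, at most $C|E|^\beta$ positive integers are differences of $k$-term arithmetic progressions in $E$.

The sums-differences theorem of Katz and Tao [8] implies that every $\beta>1.67513\ldots$ is admissible. The *arithmetic Kakeya conjecture* is equivalent to the statement that every $\beta>1$ is admissible. For both formulations, see Green and Ruzsa [6, Sections 1 and 2].

**Theorem 4.1.** *For each admissible $\beta$ there is a constant $c>0$ such that $a_K\le\exp(-1-cK^{-\beta})$ for all $K$. Hence*
$$\rho_K\le\frac e{e-1}-\Omega(K^{-\beta}).$$

**Proof.** We discretize, in the spirit of Bourgain's argument for Kakeya sets [1]. Let $k$ and $C$ be as above, and put $L=k+2$. Concatenating $n$ copies of a profile multiplies $Y$ by $n$ and $\psi$ by at least $n$. It is therefore enough to verify (2) for profiles with $Y\ge2L$.

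Define $\delta$ by
$$\int_{1/2}^1\big(Y-s\psi(s)\big)\,ds=\delta Y.$$
We have $\delta>0$, because $\psi$ is a step function. We show that $\delta\ge cK^{-\beta}$. Put $\eta=8L\delta$; we may assume that $\eta\le1/4$.

For each $s\in[1/2,1]$, fix a packing attaining $\psi(s)$, using the same packing for all $s$ with the same value of $\psi$. To each of its runs assign the *tile* $[x,x+s)$, where $x$ is the left cut point of the run. These tiles are disjoint. The part $U_s$ of $[0,Y]$ that they leave uncovered has measure $Y-s\psi(s)$.

A uniformly placed segment of length $L$ in $[0,Y]$ contains any given point with probability at most $2L/Y$. So some such segment $J$ satisfies
$$\int_{1/2}^1|U_s\cap J|\,ds\le2L\delta=\eta/4.$$
By Markov's inequality, the set $S=\{s\in[1/2,1]:|U_s\cap J|\le\eta\}$ has measure at least $1/4$. Define
$$E=\{\lfloor x/\eta\rfloor-i:\ x\text{ a cut point in }J,\ i\in[0:k]\}.$$

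*Claim 1.* $|E|=O(K)$, where the constant depends only on $k$.

Fix one $s\in S$. At most $2L+2$ of its tiles meet $J$, and each contains at most $K$ distinct cut points. The rest of $J$ consists of at most $2L+3$ segments of length at most $\eta$. On each of them, $\lfloor x/\eta\rfloor$ takes at most two values. The claim follows.

*Claim 2.* For each $s\in S$, the set $E$ contains a $k$-term progression with difference $\lfloor s/\eta\rfloor$.

The tiles have length at most $1$ and cover all but $\eta$ of $J$. So at least $L$ tiles meet $J$, and at least $k$ lie inside $J$. Let $x_0<\dots<x_{k-1}$ be the left ends of the first $k$ tiles inside $J$. Then $0\le x_i-x_0-is\le\eta$, and consequently
$$\lfloor x_i/\eta\rfloor-\big(\lfloor x_0/\eta\rfloor+i\lfloor s/\eta\rfloor\big)\in[0:k].$$
This proves the claim.

As $s$ ranges over $S$, the number $\lfloor s/\eta\rfloor$ takes at least $1/(4\eta)$ positive values. Hence $1/(4\eta)\le C|E|^\beta=O(K^\beta)$, which gives $\delta\ge cK^{-\beta}$.

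Finally, for $a=\exp(-1-cK^{-\beta})$,
$$\int_a^1\psi=Y\ln\frac1a-\int_a^1\frac{Y-s\psi(s)}{s}\,ds\le Y(1+cK^{-\beta})-\delta Y\le Y. \qquad\square$$

## 4.2 A lower bound.

Equally spaced cut points waste about half a spacing per step, which suggests that $1/e-a_K$ has order $1/K$. We show that it is smaller.

**Theorem 4.2.** *For every $\varepsilon>0$ and all sufficiently large $K$,*
$$\rho_K\ge\frac e{e-1}-\frac1{K(\ln K)^{1-\varepsilon}}.$$

The construction uses infinite progressions that overlap heavily. The following lemma supplies them; its proof is in the appendix.

**Lemma 4.3.** *Let $0<\varepsilon<1$, let $K$ be sufficiently large, and put $G=(\ln K)^{1-\varepsilon}$. There are an integer $X\le\sqrt K$ and a nonempty set $D\subseteq[X+1:2X]$ such that $B=\bigcup_{d\in D}d\mathbb Z$ has density at most $|D|/(XG)$.*

**Proof of Theorem 4.2.** We may assume that $\varepsilon<1$. Apply Lemma 4.3 with $\varepsilon/2$ in place of $\varepsilon$, and let $Q$ be a period of $B$. Put
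$$R=\Big\lfloor\frac{KG}{100|D|}\Big\rfloor,\qquad\delta=\frac{400\ln G}{KG},\qquad Y=K^2.$$
For large $K$ we have $R|D|\ge KG/200$ and $5/Y\le\delta<1/(6X)$.

For $i\in[1:R]$, draw $\gamma_i\in[1/6,7/6]$ and $\tau_i\in[0,Q)$ uniformly and independently. Define
$$A_i=\frac{\gamma_i}{X}(\tau_i+B),\qquad A=\frac{10}{K}\mathbb Z\ \cup\ \{Y\}\ \cup\ A_1\cup\dots\cup A_R.$$
Our profile is the sequence of distances between consecutive points of $A\cap[0,Y]$.

*Claim 1.* For each $s\in[1/3,1]$, the set $A$ contains a two-way infinite progression whose difference $\sigma$ satisfies $s\le\sigma\le2$ and $\mathbb E[\sigma-s]\le2\delta$.

For each $d\in D$, the set $A_i$ contains a progression with difference $\gamma_id/X$. This difference lies in $[s,s+\delta]$ exactly when $\gamma_i\in[sX/d,(s+\delta)X/d]$. These segments lie in $[1/6,7/6]$ and have length at least $\delta/2$. They are disjoint for distinct $d$, because $2X\delta<s$.

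So the probability that no pair $(i,d)$ gives a difference in $[s,s+\delta]$ is at most $\exp(-R|D|\delta/2)\le1/G$. In that event we use a progression in $\frac{10}K\mathbb Z$ with $s\le\sigma\le s+10/K$. Thus $\mathbb E[\sigma-s]\le\delta+10/(KG)\le2\delta$, as claimed.

Call $j\in[0:Y-1]$ *crowded* if $[j,j+3]$ contains more than $K$ points of $A$. Let $Z$ be the number of crowded $j$.

*Claim 2.* $\mathbb E[Z]\le1$.

Fix $j$. The numbers $|A_i\cap[j,j+3]|$ are independent. Each counts the points of $B$ in a segment of length at most $18X$ whose position is uniform modulo $Q$. So each is at most $19X$ and has mean at most $18|D|/G$.

Their sum therefore has mean at most $K/4$. By the Chernoff bound, it reaches $K/2$ with probability at most $\exp(-K/(228X))\le K^{-2}$. At most $0.3K+2\le K/2$ other points of $A$ lie in $[j,j+3]$. Summing over $j$ proves the claim.

Now fix $s\in[1/3,1]$. The progression of Claim 1 has at least $Y/\sigma-2$ complete steps in $[0,Y]$. A step starting in $[j,j+1)$ lies in $[j,j+3]$, so it spans at most $K$ columns unless $j$ is crowded. At most three steps start in $[j,j+1)$. Hence
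$$\psi(s)\ge Y/\sigma-2-3Z.$$
Since $1/\sigma\ge1/s-9(\sigma-s)$, the two claims give
$$\mathbb E[\psi(s)]\ge Y(1/s-18\delta)-5\ge Y(1/s-19\delta).$$

Let $a=\exp(-1-19\delta)$, which exceeds $1/3$ for large $K$. Then
$$\mathbb E\int_a^1\psi\ \ge\ Y\Big(\ln\frac1a-19\delta\Big)=Y.$$
Some outcome therefore shows that $a_K\ge a\ge1/e-O(\delta)$. Since $\delta=o\big(K^{-1}(\ln K)^{-1+\varepsilon}\big)$, the theorem follows. $\square$

**Corollary 4.4.** *If the arithmetic Kakeya conjecture holds, then $e/(e-1)-\rho_K=K^{-1-o(1)}$.*

# 5 Equal widths.

When all widths are equal, the threshold stays bounded away from $e/(e-1)$.

**Theorem 5.1.** *For every $K\ge2$,*
$$\rho(\{K\})\le\min\Big\{\frac1{1-(1-1/K)^K},\ \frac e{e-0.96}\Big\}<1.546.$$
*Moreover, $\rho(\{2\})=4/3$.*

**Proof.** Fix a profile, and first let $a=(1-1/K)^K$. Let $m_c(s)$ be the least mass of a run that contains column $c$ and has mass at least $s$; put $m_c(s)=\infty$ if there is no such run. Every run $I$ of mass at least $s$ satisfies $\sum_{c\in I}y_c/m_c(s)\ge1$. Hence $\psi(s)\le\sum_cy_c/m_c(s)$.

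A column lies in at most $K$ runs. So there are numbers $a=b_0\le\dots\le b_K\le1$ such that $m_c\ge b_i$ on $(b_{i-1},b_i]$ and $m_c=\infty$ on $(b_K,1]$. By the inequality of arithmetic and geometric means,
$$\int_a^1\frac{ds}{m_c(s)}\le\sum_{i=1}^K\Big(1-\frac{b_{i-1}}{b_i}\Big)\le K(1-a^{1/K})=1.$$
This gives (2), and hence the first bound.

Next let $u=0.96$ and $a=u/e$. Since all widths are equal, a run meets at most two runs of any packing. A packing attaining $\psi(u)$ can therefore be extended by at least $\psi(s)-2\psi(u)$ runs of mass at least $s$. Thus
$$s\psi(s)+(u-2s)\psi(u)\le Y.$$
Use this inequality on $[a,u/2]$, the bound $\psi(s)\le Y/s$ on $[u/2,u]$, and $\psi(s)\le\psi(u)$ on $[u,1]$. We obtain
$$\int_a^1\psi\le Y+\psi(u)\big(1-u-u(2/e-\ln2)\big)\le Y,$$
because $u(2/e-\ln2)>0.0409$. This proves the second bound.

Finally, for $K=2$ the profile $(0,\frac12,\frac12,0)$ has $\int_{1/4}^1\psi=1=Y$. So $\rho(\{2\})\ge4/3$. $\square$

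# 6 Conclusion

For unit weights and demands, *STAB* achieves the best possible constant ratio under every restriction on the widths, unless P = NP. This ratio is $42/31$ for width at most two and $4/3$ for width exactly two.

For width at most $K$, the gain over $e/(e-1)$ is $o(1/K)$ and $\Omega(K^{-1.676})$. We have determined its exponent only under the arithmetic Kakeya conjecture. An unconditional proof may be easier than that conjecture, since Theorem 4.1 uses only a bounded part of each long packing. The exact values of $\rho_K$ for $K\ge3$ also remain open.

# 7 Appendix.

## 7.1 Proof of Lemma 2.3.

Converting an LP gap into Unique Games hardness is the method of [12], applied to stabbing in [3]. Our periodic selection of columns and our removal of weights follow [3]. We give a direct reduction, in which it is clear that widths are preserved. It uses two known results.

*Unique Games* [13, Theorem 1.1], in the standard bipartite form. An instance is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_e$ of $[1:n]$ for each edge. A labelling $\phi$ satisfies $e=(u,v)$ if $\phi(v)=\pi_e(\phi(u))$. For every $\zeta>0$ there is an $n$ for which it is NP-hard to distinguish whether some labelling satisfies at least a fraction $1-\zeta$ of the edges, or every labelling satisfies at most a fraction $\zeta$.

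*Functions with small influences.* Fix $M\ge3$. For $f:\mathbb Z_M^n\to[0,1]$, let $Tf(x)$ be the average of $f(x+\xi)$ over $\xi\in\{-1,0,1\}^n$. Let $\mathrm{Inf}_i^{\Delta}(f)$ be the sum of $|\hat f(\alpha)|^2$ over those $\alpha$ that have $\alpha_i\ne0$ and at most $\Delta$ nonzero entries. This quantity is convex in $f$ and at most $1$, and its sum over $i$ is at most $\Delta$.

The operator $T$ is a tensor power of a symmetric Markov operator whose nontrivial eigenvalues have modulus less than $1$. So [2, Theorem 3.1] implies that for every $\eta>0$ there are $\kappa\in(0,1)$ and $\Delta$, independent of $n$, such that all $f,g:\mathbb Z_M^n\to[0,1]$ satisfy

$$\mathbb Ef\ge\eta,\quad\mathbb Eg\ge\eta,\quad\max_i\mathrm{Inf}_i^\Delta(f)<\kappa\quad\Longrightarrow\quad\mathbb E[g\cdot Tf]\ge\kappa. \tag{5}$$

*Constants.* Let $(y,z)$ be a rational optimal LP solution of the triangular instance. Let $P_j$ be the set of intervals on row $j$, and put $s_j=1-z_j$.

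Fix a small rational $\eta>0$. Choose $M\ge\max(3,2/\eta)$ so that $My$ and $Mz$ are integral. Take $\kappa$ and $\Delta$ from (5), and an integer $h$ with $(1-\kappa)^h\le\eta$. Put
$$\zeta=\min\{\eta/h,\ \eta\kappa^2/(4\Delta N^2)\}.$$
For an interval $I$, let $L_I$ be $M$ times the mass of the columns to its left.

*Construction.* Take a Unique Games instance without isolated vertices. Random vertices are always drawn with probability proportional to their degree. For $x\in\mathbb Z_M^n$ and $e\in E$, define $x^e$ by $(x^e)_{\pi_e(i)}=x_i$. We first build a weighted instance, of polynomial size.

- For each $v\in V$ and $x\in\mathbb Z_M^n$, create a *block* $(v,x)$, which is a private copy of the columns of the triangular instance. Each of its columns has as weight the probability of drawing $(v,x)$, with $x$ uniform.

- For each $j\in[1:N]$, each $u\in U$, each sequence of edges $e_1=(u,v_1),\dots,e_h=(u,v_h)$, and each $x\in\mathbb Z_M^n$, create a row. Its weight is the probability of drawing $(u,e_1,\dots,e_h,x)$, with the edges at $u$ and the vector $x$ uniform and independent.

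- On this row place the copy of $I$ in block $(v_i,(x+\xi+L_I\mathbf 1)^{e_i})$, for all $I\in P_j$, $i\in[1:h]$ and $\xi\in\{-1,0,1\}^n$.

*Claim 1.* If a labelling $\phi$ satisfies a fraction $1-\zeta$ of the edges, then there is a solution of weight at most $\Lambda+2N\eta$.

In block $(v,x)$, select column $c$ if $(MY_{c-1},MY_c]$ contains an integer congruent to $x_{\phi(v)}$ modulo $M$. These columns have total weight at most $\sum_cy_c$.

Consider a row whose edges $e_1,\dots,e_h$ are all satisfied and for which $x_{\phi(u)}\in[2:Ms_j-1]$. Every copy of an interval $I$ on this row lies in a block whose residue is in $L_I+[1:Ms_j]$. Since $y(I)\ge s_j$, that copy contains a selected column.

Select all other rows. For each $j$, their weight is at most $1-s_j+2/M+h\zeta\le z_j+2\eta$. This proves the claim.

*Claim 2.* If every labelling satisfies at most a fraction $\zeta$ of the edges, then every solution has weight at least $(1-3\eta)N$.

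Fix a solution. Let $F_{v,I}(x)=1$ if the copy of $I$ in block $(v,x)$ contains no selected column, and let $F_{v,I}(x)=0$ otherwise. Put
$$f_{u,I}(x)=\mathbb E_{e=(u,v)}F_{v,I}(x^e).$$
Call $u$ *exceptional* if $\mathrm{Inf}^\Delta_i(f_{u,I})\ge\kappa$ for some $I$ and $i$. In that case give $u$ the label $i$.

For each $v$, list the coordinates that have influence at least $\kappa/2$ on some $F_{v,I}$. The list has at most $2\Delta N^2/\kappa$ entries. By convexity, if $u$ is exceptional with label $i$, then $\pi_e(i)$ is on the list of $v$ for at least a fraction $\kappa/2$ of the edges $e=(u,v)$.

Label each $v$ at random from its list, and give arbitrary labels to the vertices still unlabelled. The expected fraction of satisfied edges is at least $\Pr[u\text{ exceptional}]\cdot\kappa^2/(4\Delta N^2)$. Hence $\Pr[u\text{ exceptional}]\le\eta$.

Now condition on a vertex $u$ that is not exceptional. Let $j^*$ be the largest $j$ such that $\mathbb Ef_{u,I}<\eta$ for all $I\in P_j$, or $0$ if there is none. The intervals of $P_{j^*}$ are disjoint. So a random block of a random neighbour of $u$ contains, on average, at least $(1-\eta)j^*$ selected columns.

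For $j>j^*$, choose $I\in P_j$ with $\mathbb Ef_{u,I}\ge\eta$. Apply (5) with $g$ the indicator of $\{x:Tf_{u,I}(x)<\kappa\}$. The conclusion of (5) fails for this $g$, so $\mathbb Eg<\eta$.

Thus $Tf_{u,I}(x+L_I\mathbf 1)\ge\kappa$ for at least a fraction $1-\eta$ of all $x$. For such an $x$, each $e_i$ independently puts on the row an interval with no selected column, with probability at least $\kappa$. A random row with indices $j$ and $u$ is therefore selected with probability at least $1-2\eta$.

The conditional weight of the solution is thus at least $(1-\eta)j^*+(1-2\eta)(N-j^*)\ge(1-2\eta)N$. Averaging over $u$ proves the claim.

*Removing the weights.* Let $H$ be the number of rows and columns. Round each weight up to a multiple of $\eta/H$. This raises the optimum by at most $\eta$.

Replace a row of weight $w\eta/H$ by $w$ identical rows. Replace a block of column weight $w\eta/H$ by $w$ identical blocks, and repeat each interval in all copies of its block and of its row. The result is an instance of ISP($W$) of polynomial size.

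Its optimum is $H/\eta$ times the rounded weighted optimum. In one direction, copy a weighted solution. In the other, select a row if all its copies are selected, and in each block imitate a copy with the fewest selected columns.

Hence it is NP-hard to achieve a ratio below $(1-3\eta)N/(\Lambda+(2N+1)\eta)$. This tends to $N/\Lambda$ as $\eta\to0$. $\square$

## 7.2 Proof of Lemma 4.3.

The underlying idea, that products have unusually many prime factors, comes from Erdős's work on the multiplication table; see Ford [5]. We strengthen the effect by choosing differences that already have many prime factors.

Fix an integer $r\ge4/\varepsilon$. Implied constants may depend on $r$. Put
$$u=\big\lfloor\exp\big((\ln K)^{1-2/r}\big)\big\rfloor,\qquad\ell=\ln u,\qquad k=\lceil\ell^{2/r}\rceil,\qquad X=u^{k+r}.$$
Then $\ln X=O(\ell^{1+2/r})=o(\ln K)$, so $X\le\sqrt K$ for large $K$. By Mertens' theorem, the sum $\lambda=\sum_{p\le u}1/p$ over primes equals $\ln\ell+O(1)$.

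Let $M_j$ be the set of products of $j$ distinct primes not exceeding $u$, and put $\mu_j=\sum_{m\in M_j}1/m$. Since $(j+1)\mu_{j+1}\le\lambda\mu_j$, we have
$$\mu_{k+r}\le\mu_k(\lambda/k)^r\le\mu_k\lambda^r/\ell^2. \tag{6}$$

Define
$$D=\{mq:\ m\in M_k,\ q\text{ prime},\ X<mq\le2X\},\qquad\theta=|D|/X.$$
Here $q>X/m>u$, so the representation $mq$ is unique. Chebyshev's estimate for the number of primes in $(X/m,2X/m]$ gives $\theta=\Omega(\mu_k/\ln X)>0$.

For $d=mq\in D$ and an integer $n$, let $\omega_m(n)$ count the primes $p\le u$ that divide $n$ but not $m$. We split the multiples $dn$ into two kinds.

If $\omega_m(n)\ge r$, then $dn$ is divisible by a member of $M_{k+r}$. By (6), all such multiples together have density at most
$$\mu_{k+r}=O\big(\theta\lambda^r\ell^{-2}\ln X\big)=O\big(\theta\lambda^r\ell^{2/r-1}\big).$$

For the remaining multiples, fix $d=mq$ and let $\lambda'=\sum_{p\le u,\,p\nmid m}1/p$. Then $\lambda-\ln(k+1)\le\lambda'\le\lambda$. Divisibility of $n$ by distinct primes gives independent events. So, by Markov's inequality applied to $\lambda^{-\omega_m(n)}$, the integers $n$ with $\omega_m(n)<r$ have density at most
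$$\lambda^r\prod_{p\le u,\ p\nmid m}\Big(1-\frac{1-1/\lambda}{p}\Big)\le\lambda^re^{1-\lambda'}\le\lambda^r(k+1)e^{1-\lambda}=O\big(\lambda^r\ell^{2/r-1}\big).$$
Since $\sum_{d\in D}1/d\le\theta$, the multiples of the second kind also have total density $O(\theta\lambda^r\ell^{2/r-1})$.

Finally,
$$\lambda^r\ell^{2/r-1}=(\ln K)^{-(1-2/r)^2+o(1)},$$
and $(1-2/r)^2>1-\varepsilon$. Hence $B$ has density at most $\theta/G$ for large $K$. $\square$
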